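# The Order of RATTLE on Manifolds: An Embedding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization on a manifold is often carried out by embedding it in $\mathbb R^n$ and running the RATTLE integrator, which solves one constraint equation per step and has order two. The continuous dynamics is the same for all isometric embeddings, but the integrator is not. We ask how much can be gained by choosing the embedding. We show that every closed Riemannian manifold of dimension $d\ge2$ has, for each $r$, a smooth isometric embedding in dimension $O(r^d)$ on which unmodified RATTLE follows geodesics with order $2r$, up to a constant change of speed. For generic metrics, dimension at least $\binom{d+r}{d}-1$ is necessary. The best order available in $\mathbb R^n$ therefore grows like $n^{1/d}$. For the cubic flat torus it grows like $n^{1/(d-1)}$.

## 1 Introduction

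Consider the problem
$$\min_{q\in\mathcal Q} f(q),\tag{1.1}$$
where $f$ is a smooth function on a Riemannian manifold $(\mathcal Q,g)$. França, Barp, Girolami and Jordan [1] solve it by simulating a damped Hamiltonian system. To avoid exponential maps and parallel transport, they realize $\mathcal Q$ as a constraint set in $\mathbb R^n$ and use a dissipative version of RATTLE [2]. They invoke Nash's theorem [3] to argue that this covers every Riemannian manifold.

Nash's theorem supplies many isometric embeddings. All give the same equations of motion, yet each gives its own algorithm, since RATTLE is built from chords and normal spaces. This raises a question: *can the choice of embedding raise the order of RATTLE, and how many dimensions does a given order cost?*

Earlier work keeps the embedding and changes the method. Higher order is obtained by composing several steps [4] or by solving for several stages [5]. The position update of RATTLE is the orthographic retraction, which in general has order two [6]. Projection-based retractions of higher order are known on particular matrix manifolds [7, 8].

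The closest results come from submanifold geometry. Order four turns out to mean that the embedding is constant isotropic in the sense of O'Neill [9]. Gromov studied how to prescribe the corresponding quartic form together with the metric [10, §3.1.5], and constructed such flat tori from Hilbert's rational designs [11]. At the other extreme, RATTLE stays exactly on geodesics when the normal sections are geodesics. By work of Chen and Verheyen [12], this means that the embedding is *helical*: all its geodesics are congruent curves with constant curvatures. Very few manifolds admit such embeddings [13]. We treat all the finite orders in between, on all closed manifolds.

Our results are as follows.

- We characterize the embeddings on which RATTLE has order $2r$ (Theorem 2).
- Every closed manifold has such an embedding in dimension $O(r^d)$, with curvature bounded independently of $r$ (Theorem 4).
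- The growth rate $r^d$ is optimal for generic metrics (Theorem 5).
- The rate depends on the metric. For the cubic flat torus it is $r^{d-1}$ (Theorem 6).

Sec. 2 defines the order of an embedding. Sec. 3 gives the existence theorem and Sec. 4 the lower bounds. Sec. 5 contains examples, and Sec. 6 concludes. The main text sketches the arguments, and the Appendix gives complete proofs.

*Notation.* The manifold $\mathcal Q$ is smooth, closed and connected, of dimension $d\ge2$, with geodesic distance $\rho$. Given an isometric embedding $F$, we identify $\mathcal Q$ with its image and write $\mathcal P_x$ for the orthogonal projection onto $T_x\mathcal Q$. Momenta are identified with tangent vectors. The space $\mathcal S^m$ consists of the smooth functions on $T\mathcal Q$ that are homogeneous polynomials of degree $m$ on each fiber. Thus $g^j(v)=|v|^{2j}$ belongs to $\mathcal S^{2j}$. Differentiation along the geodesic flow of $g$ is a first order operator $D:\mathcal S^m\to\mathcal S^{m+1}$. Finally,
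$$s_j=\binom{d+2j-1}{2j},\qquad N_r=\binom{d+2r}{d}.$$

## 2 General Framework

### 2.1 The RATTLE drift

For bounded $p\in T_q\mathcal Q$ and small $h>0$, the force-free RATTLE step $\mathsf R_h(q,p)=(q',p')$ is defined by
$$q'\in\mathcal Q,\qquad \mathcal P_q(q'-q)=hp,\qquad hp'=\mathcal P_{q'}(q'-q),\tag{2.1}$$
where $q'$ is the solution near $q$. It depends only on the submanifold, and not on the equations that describe it.

With unit mass, no preconditioner and constant damping $\gamma\ge0$, one step of the algorithm DissRATTLE of [1] is
$$p\leftarrow\alpha\big(p-\tfrac h2\operatorname{grad}f(q)\big),\qquad (q,p)\leftarrow\mathsf R_{\beta h}(q,p),\qquad p\leftarrow\alpha p-\tfrac h2\operatorname{grad}f(q),\tag{2.2}$$
where $\alpha=e^{-\gamma h/2}$ and $\beta=\cosh(\gamma h/2)$. The embedding enters only through the drift $\mathsf R$.

We compare $\mathsf R_h$ with an intrinsic map. Let $\sigma(t)=t+O(t^3)$ be an odd polynomial. The map $\mathsf G_h^\sigma$ moves $q$ a distance $\sigma^{-1}(h|p|)$ along the geodesic in the direction of $p$, and transports $p$ in parallel. It preserves $|p|$, so its iterates are equally spaced points of a single geodesic.

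### 2.2 The order of an embedding

**Definition 1.** An isometric embedding has *order $2r$* if, uniformly over $|p|=1$, the point $q'$ in (2.1) lies within $O(h^{2r+1})$ of the arc $\{\exp_q(tp):0\le t\le2h\}$. We write $n_r(\mathcal Q,g)$ for the least $n$ such that a smooth isometric embedding of order $2r$ into $\mathbb R^n$ exists.

This definition asks nothing about the momentum or the length of the step. The next theorem shows that both are then controlled. For any smooth map $F:\mathcal Q\to\mathbb R^n$, put
$$G_j(F)=|D^jF|^2\in\mathcal S^{2j}.$$
This is the squared length of the $j$th derivative of $F$ along geodesics. The map is isometric when $G_1(F)=g$.

**Theorem 2.** *For an isometric embedding $F$, the following are equivalent.*

(a) *It has order $2r$.*

(b) *There is a polynomial $\Phi(\tau)=\tau+a_2\tau^2+\dots+a_r\tau^r$ such that*
$$|F(x)-F(y)|^2=\Phi(\rho(x,y)^2)+O(\rho(x,y)^{2r+2}).$$

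(c) *There are constants $c_1=1,c_2,\dots,c_r$ such that $G_j(F)=c_jg^j$ for $1\le j\le r$.*

(d) *For some $\sigma$ as above, $\mathsf R_h=\mathsf G_h^\sigma+O(h^{2r+1})$, uniformly for bounded momenta.*

*In this case $c_j=\frac12(-1)^{j+1}(2j)!\,a_j$, with $a_1=1$, and one can take*
$$\sigma(t)=t\,\Phi'(t^2)=\sum_{j=1}^r(-1)^{j+1}c_j\frac{t^{2j-1}}{(2j-1)!}.\tag{2.3}$$

*Proof sketch.* The squared chord is a generating function for RATTLE [14], just as $\rho^2$ is for the geodesic flow. We compare their Taylor expansions along the diagonal. ∎

**Corollary 3.** *Suppose the embedding has order $2r$. Fix $f$, $\gamma$, the initial state and a time $T$. For $\ell h\le T$, the $\ell$th iterate of (2.2) differs by $O(h^{2r})$ from that of the intrinsic method in which $\mathsf G^\sigma$ replaces $\mathsf R$. In particular, for $f=0$, $\gamma=0$ and $|p_0|=1$,*
$$q_\ell=\exp_{q_0}\!\big(\ell\,\sigma^{-1}(h)\,p_0\big)+O(h^{2r}),\qquad |p_\ell|=1+O(h^{2r}).\tag{2.4}$$

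For geodesic motion, a single rescaling of the initial momentum removes the change of speed in (2.4). This is an instance of effective order in Butcher's sense [15]. The rescaling is needed when $r\ge2$, because $c_2>0$ on a closed manifold.

## 3 Embeddings of Arbitrary Order

**Theorem 4.** *For every $(\mathcal Q,g)$ and every $r\ge2$,*
$$n_r(\mathcal Q,g)\le(4d+6)\binom{d+2r}{d}.\tag{3.1}$$
*Moreover, there is one isometric embedding $F_2$ such that, for every $r\ge2$, the embedding of order $2r$ in this dimension can be taken arbitrarily $C^2$-close to $(F_2,0)$.*

*Proof sketch.* We run Nash's scheme [3] once for each derivative. At stage $j$ we append spirals of frequency $\lambda$ and amplitude $\lambda^{-j}$. As $\lambda\to\infty$, they add a prescribed form to $G_j$ and almost nothing to $G_1,\dots,G_{j-1}$. The Nash–Moser theorem removes the remaining error, because the linearized system is triangular. ∎

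The second assertion shows that raising the order does not require a larger second fundamental form.

Theorem 4 controls the error caused by the constraints. The splitting of $f$ from the drift in (2.2) still has order two. When $\gamma=0$, that error can be avoided with Eisenhart's lift [16]. Add a constant so that $f>0$, and give $\mathcal Q\times S^1$ the metric $g+d\theta^2/(2f)$. Its geodesic Hamiltonian is $\frac12|p|^2+fp_\theta^2$, so geodesics with $p_\theta=1$ project to the trajectories of the mechanical system. Theorem 4 applies to this metric too.

## 4 The Cost in Dimension

**Theorem 5.** *For each $\mathcal Q$ and $r\ge2$, there is a $C^\infty$-open and dense set of metrics for which*
$$n_r(\mathcal Q,g)\ge\binom{d+r}{d}-1.\tag{4.1}$$
*Hence $n_r\asymp r^d$ for a residual set of metrics, with implied constants depending only on $d$.*

*Proof sketch.* By Theorem 2(b), the Gram matrix of the derivatives of $F$ of orders $1,\dots,r$ is determined by the metric and the numbers $a_2,\dots,a_r$. We show that for a generic metric, no choice of these numbers makes the matrix singular everywhere. ∎

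Counting equations does not prove such a bound. The prescribed forms $c_jg^j$ are far from generic, and special metrics do much better.

**Theorem 6.** *For the flat torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$,*
$$\binom{d+r-1}{r}\le n_r(\mathbb T^d)\le2^{d+1}d!\,(s_r+1).$$
*Thus $n_r(\mathbb T^d)\asymp r^{d-1}$.*

There is also an order barrier that holds for every metric.

**Proposition 7.** *An embedding in $\mathbb R^n$ of order $2r\ge2n$ is helical.*

A closed helical submanifold is a Blaschke manifold, meaning that its injectivity radius equals its diameter. This goes back to Sakamoto [13], and we recall the reason in Appendix D. So $n_r>r$ for all other manifolds, and Theorem 6 shows that this linear rate is attained when $d=2$. The preprint [17] identifies the Blaschke manifolds as the compact rank one symmetric spaces; none of our proofs uses it.

## 5 Examples

*Spheres.* On the unit sphere all $c_j$ equal $1$, and RATTLE follows geodesics exactly, with steps of length $\arcsin(h|p|)$. The experiments with DissRATTLE in [1] take place on spheres, so they do not exhibit the error studied here.

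*Matrix groups.* On a closed group of unitary matrices with the Frobenius metric, the geodesics are $Xe^{tV}$, and $G_j(V)=(-1)^j\operatorname{tr}V^{2j}$. On $SO(m)$ with $m\ge4$, the form $\operatorname{tr}V^4$ is not a multiple of $(\operatorname{tr}V^2)^2$, so the usual embedding does not have order four. On $SU(3)$ we have $\operatorname{tr}V^4=\frac12(\operatorname{tr}V^2)^2$, so it does.

*The square torus.* The embedding $(e^{ix},e^{iy})$ has $G_2=v_1^4+v_2^4$ and does not have order four. The embedding
$$F(x,y)=\sqrt{2/3}\,\big(e^{ix},\,e^{iy},\,\tfrac12e^{i(x+y)},\,\tfrac12e^{i(x-y)}\big)\in\mathbb C^4$$
has $G_1=|v|^2$ and $G_2=|v|^4$. Here (2.1) relates the momentum to the displacement $v$ by $hp=v-\frac16|v|^2v+O(|v|^5)$, which displays order four directly.

## 6 Conclusion

The order with which RATTLE follows geodesics is a property of the embedding. Every order is attainable on every closed manifold, and for generic metrics order $2r$ costs $\Theta(r^d)$ dimensions.

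Theorem 4 is an existence result. Its error constants depend on $r$ and are not estimated, and we do not claim a saving in running time. It remains open to find the leading constant of $n_r$, and to decide whether $n_r\gtrsim r^{d-1}$ on every manifold that is not Blaschke.

## Appendix A: The Chord Criterion

### A.1 Proof of Theorem 2

Put $\delta(x,y)=|x-y|^2$ on $\mathcal Q\times\mathcal Q$. If $\mathsf R_h(x,p)=(y,p')$, then (2.1) reads
$$hp=-\tfrac12\nabla_x\delta,\qquad hp'=\tfrac12\nabla_y\delta.\tag{A.1}$$

**(a) ⇒ (b).** Every pair of distinct nearby points arises from a step with $|p|=1$ and $h\sim\rho(x,y)$. By (a), the angle between $-\nabla_x\delta$ and $\exp_x^{-1}y$ is $O(\rho^{2r})$. Hence the component of $\nabla_x\delta$ tangent to the geodesic sphere about $y$ is $O(\rho^{2r+1})$.

Write $x=\exp_y(\rho\omega)$ with $|\omega|=1$. Then $\partial_\omega\delta=O(\rho^{2r+2})$. The Taylor terms of $\delta(\cdot,y)$ of degree at most $2r+1$ are therefore constant on the unit sphere, which is connected. The odd ones must vanish, and so
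$$\delta(x,y)=\sum_{j=1}^ra_j(y)\rho^{2j}+O(\rho^{2r+2}),$$
with smooth $a_j$ and $a_1=1$. By symmetry of $\delta$,
$$\sum_j\big(a_j(x)-a_j(y)\big)\rho^{2j}=O(\rho^{2r+2}).$$
If $j$ were the least index with $a_j$ nonconstant, the left side would be $da_j(\omega)\rho^{2j+1}+O(\rho^{2j+2})$, a contradiction.

**(b) ⇒ (d).** Write $\delta=\Phi(\rho^2)+e$. The function $e$ is smooth near the diagonal and vanishes on it to order $2r+2$. Let $v=\exp_x^{-1}y$, let $\Pi_v$ be parallel transport along $t\mapsto\exp_x(tv)$, $0\le t\le1$, and put $S(v)=\Phi'(|v|^2)v$. Since $-\frac12\nabla_x\rho^2=v$ and $\frac12\nabla_y\rho^2=\Pi_vv$, Eq. (A.1) becomes
$$hp=S(v)-\tfrac12\nabla_xe,\qquad hp'=\Pi_vS(v)+\tfrac12\nabla_ye.$$
The first equation gives $v=v_0+O(h^{2r+1})$, where $v_0=S^{-1}(hp)$. Together they give
$$h(p'-\Pi_vp)=\tfrac12(\nabla_ye+\Pi_v\nabla_xe).$$
The components of the right side are derivatives of $e$ along vector fields of the form $(X(x),\Pi_vX(x))$. These fields are tangent to the diagonal, so they do not lower the order of vanishing. The right side is thus $O(h^{2r+2})$, and
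$$(y,p')=(\exp_xv_0,\Pi_{v_0}p)+O(h^{2r+1}).$$
This is (d), with $\sigma(t)=t\Phi'(t^2)$. The implication **(d) ⇒ (a)** is immediate.

**(b) ⇒ (c).** A unit speed geodesic $\zeta$ satisfies $|\zeta(t)-\zeta(s)|^2=\Phi((t-s)^2)+O(|t-s|^{2r+2})$. Applying $-\frac12\partial_s^j\partial_t^j$ at $s=t$ gives $|\zeta^{(j)}|^2=\frac12(-1)^{j+1}(2j)!\,a_j$ for $j\le r$.

**(c) ⇒ (b).** Put $m_{ik}=\langle\zeta^{(i)},\zeta^{(k)}\rangle$ for $i,k\ge1$. We claim that
$$m_{ik}\text{ is a constant independent of }\zeta\text{ whenever }i+k\le2r+1.\tag{A.2}$$
We use induction on the level $i+k$, starting from $m_{11}=1$. If one level is constant, differentiation gives $m_{i+1,k}=-m_{i,k+1}$. The entries of the next level therefore agree up to alternating signs. At level $2j$ they equal $\pm c_j$. At level $2j+1$ they vanish, since $m_{j+1,j}=m_{j,j+1}$.

Taylor expansion of $|\zeta(t)-\zeta(0)|^2$ now gives (b). The remainder is uniform by compactness. ∎

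### A.2 Proof of Corollary 3

One step of the intrinsic method is smooth in $(h,q,p)$ and is the identity at $h=0$. Its Lipschitz constant on compact subsets of $T\mathcal Q$ is therefore $1+O(h)$. Its momenta stay below $|p_0|+T\max|\operatorname{grad}f|$. By Theorem 2(d), one step of the two methods differs by $O(h^{2r+1})$ on a slightly larger compact set. The discrete Gronwall inequality gives the claim. ∎

## Appendix B: Construction of the Embeddings

A map $E:\mathcal Q\to\mathbb R^n$ is *$2k$-free* if its partial derivatives of orders $1,\dots,2k$ are linearly independent at every point. This is an open condition. In normal coordinates, it says that the bundle map
$$A_E:\ u\in\mathbb R^n\longmapsto\big(\langle D^mE,u\rangle\big)_{m=1}^{2k}\in\bigoplus_{m=1}^{2k}\operatorname{Sym}^mT^*_x\mathcal Q$$
is onto at every $x$. Note also that $G_j(E,W)=G_j(E)+G_j(W)$.

### B.1 Four lemmas

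**Lemma 8.** *There is a $2k$-free embedding of $\mathcal Q$ in $\mathbb R^{N_k+d}$.*

*Proof.* Take any embedding and append all monomials of degree at most $2k$ in its coordinates. The result is $2k$-free, since near each point $d$ of the coordinates form a chart.

The spans of the derivatives sweep out the image of a manifold of dimension $N_k-1+d$. The multiples of chords sweep out the image of a manifold of dimension $2d+1\le N_k+d$. While the ambient dimension exceeds $N_k+d$, Sard's theorem gives a direction outside both sets. Projection along it preserves freeness and injectivity. ∎

**Lemma 9.** *The map $(G_1,\dots,G_k)$ is open, in the $C^\infty$ topology, on the set of $2k$-free maps into $\mathbb R^n$.*

*Proof.* We use the Nash–Moser theorem in the following form [18, Part III, Theorem 1.1.3]: a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space is locally surjective if its derivative has a smooth tame family of right inverses. Spaces of smooth sections over a closed manifold are tame, and nonlinear differential operators between them are smooth tame maps [18, Part II].

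The derivative of $G_j$ at $E$ is $u\mapsto2\langle D^jE,D^ju\rangle$. Put $\kappa_m=\langle D^mE,u\rangle$. The Leibniz rule gives
$$\langle D^jE,D^ju\rangle=\sum_{i=0}^j(-1)^i\binom ji D^{j-i}\kappa_{j+i}.\tag{B.1}$$
The last term is $(-1)^j\kappa_{2j}$, and the others involve only $\kappa_m$ with $m<2j$.

Given $b_j\in\mathcal S^{2j}$ for $j\le k$, set $\kappa_m=0$ for odd $m$. Define $\kappa_2,\dots,\kappa_{2k}$ successively so that the right side of (B.1) equals $b_j/2$. Then $\kappa$ is a linear differential operator in $b$. The map
$$u=A_E^*(A_EA_E^*)^{-1}\kappa$$
satisfies $A_Eu=\kappa$, so it solves the linearized system. This right inverse is a differential operator in $(E,b)$, hence smooth and tame. Applying the theorem on arbitrarily small neighborhoods of $E$ proves openness. ∎

Let $\mathcal C_x$ be the convex cone generated by the powers $\xi^{2j}$ with $\xi\in T_x^*\mathcal Q$. These powers span the $s_j$-dimensional space $\operatorname{Sym}^{2j}T_x^*\mathcal Q$. Call $b\in\mathcal S^{2j}$ *interior* if $b(x)$ lies in the interior of $\mathcal C_x$ for every $x$.

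The form $g^j$ is interior. Indeed, it is a positive multiple of $\int_{|\xi|=1}\xi^{2j}d\xi$, so every nonzero linear functional that is nonnegative on $\mathcal C_x$ is positive on $g^j$. By compactness, for any fixed $b$ the form $cg^j-b$ is interior when $c$ is large.

**Lemma 10.** *An interior form $b\in\mathcal S^{2j}$ is a sum of $2(d+1)s_j$ terms $w_l^2(d\theta_l)^{2j}$, with $w_l,\theta_l\in C^\infty(\mathcal Q)$.*

*Proof.* Fix $x$, write $s=s_j$, and choose a basis $\xi_1^{2j},\dots,\xi_s^{2j}$. For small $\varepsilon>0$, the form $b(x)-\varepsilon\sum_{l\le s}\xi_l^{2j}$ lies in $\mathcal C_x$. By Carathéodory's theorem it equals $\sum_{s<l\le2s}\xi_l^{2j}$, where some $\xi_l$ may vanish.

Choose functions with $d\theta_l(x)=\xi_l$. Near $x$, expand $b-\sum_{l>s}(d\theta_l)^{2j}$ in the basis $(d\theta_l)^{2j}$, $l\le s$. The coefficients are smooth and equal $\varepsilon$ at $x$, so they are positive nearby. This gives a local decomposition with $2s$ terms.

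The resulting cover has a finite refinement made of $d+1$ families of pairwise disjoint open sets. For example, take the open vertex stars in the barycentric subdivision of a fine triangulation. Multiply the local decompositions by a subordinate partition of unity of the form $\sum\chi^2=1$, and cut off each $\theta_l$ away from the support of the corresponding $\chi$. Within one family the supports are disjoint, so its terms combine into $2s$ global terms. ∎

**Lemma 11.** *Let $F=(E,W)$, where $E$ is $2j$-free. Suppose that $G_i(F)=c_ig^i$ for $i<j$, and that $b=c_jg^j-G_j(F)$ is interior. Then there is a map $F'=(E',W,Z)$ with $G_i(F')=c_ig^i$ for all $i\le j$. Here $E'$ is arbitrarily $C^\infty$-close to $E$, and $Z:\mathcal Q\to\mathbb R^{4(d+1)s_j}$ is arbitrarily $C^{j-1}$-small.*

*Proof.* Decompose $b$ by Lemma 10 and put
$$Z_\lambda=\lambda^{-j}\big(w_l\,e^{\sqrt{-1}\,\lambda\theta_l}\big)_l.$$
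This map tends to zero in $C^{j-1}$ as $\lambda\to\infty$.

The function $D^i(w_le^{\sqrt{-1}\lambda\theta_l})$ is the same exponential times a polynomial in $\lambda$ with leading term $w_l(\sqrt{-1}\,\lambda\,d\theta_l)^i$. The exponential disappears from the squared modulus. Thus $\lambda^{2j}G_i(Z_\lambda)$ is a polynomial in $\lambda$ of degree at most $2i$, with fixed coefficients in $\mathcal S^{2i}$. It follows that, in $C^\infty$,
$$G_i(Z_\lambda)\to0\quad(i<j),\qquad G_j(Z_\lambda)\to b.$$
Hence $c_ig^i-G_i(W)-G_i(Z_\lambda)\to G_i(E)$ for all $i\le j$. For large $\lambda$, Lemma 9 realizes these forms by a map $E'$ near $E$. ∎

### B.2 Proof of Theorem 4

Take a $4$-free embedding $E$ in $\mathbb R^{N_2+d}$, scaled so that $g-G_1(E)$ is positive definite. Apply Lemma 11 with $j=1$ and $c_1=1$, and then with $j=2$ and $c_2$ large. We obtain $F_2=(E_2,W_2)$, where $E_2$ is still a $4$-free embedding. By Theorem 2, $F_2$ has order four.

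Let $r\ge3$. Append $\varepsilon V$ to $F_2$, where $V:\mathcal Q\to\mathbb R^{N_r+d}$ is $2r$-free. This changes each $G_i$ by $\varepsilon^2G_i(V)$. For small $\varepsilon$, Lemma 9 restores $G_1=g$ and $G_2=c_2g^2$ by a small change of $E_2$.

Now apply Lemma 11 for $j=3,\dots,r$, choosing each $c_j$ large. As the free block we use $\varepsilon V$ and its successive perturbations, which we keep $2r$-free. The final map is an embedding because its first block is. It has order $2r$ by Theorem 2, and all changes made to $(F_2,0)$ are arbitrarily $C^2$-small.

Since $\sum_{j=1}^rs_j\le N_r-1-d$, the dimension is at most
$$(N_2+d)+(N_r+d)+4(d+1)(N_r-1-d)\le(4d+6)N_r.\qquad∎$$

## Appendix C: The Generic Lower Bound

### C.1 The Gram matrix

Fix a chart centered at a point of $\mathcal Q$. For $a=(a_2,\dots,a_r)$ and multi-indices with $1\le|\mu|,|\nu|\le r$, define
$$\Gamma_{\mu\nu}=-\tfrac12\,\partial_y^\mu\partial_z^\nu\,\Phi\big(\rho(y,z)^2\big)\Big|_{y=z=0}.\tag{C.1}$$
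If $F$ has order $2r$ with these coefficients, Theorem 2(b) gives $\Gamma_{\mu\nu}=\langle\partial^\mu F,\partial^\nu F\rangle(0)$. Therefore
$$n\ge\operatorname{rank}\Gamma.\tag{C.2}$$
The matrix $\Gamma$ has size $\binom{d+r}{d}-1$. Rank bounds of this kind are familiar from spherical designs [19].

We need to know how $\Gamma$ depends on the metric. The quantity $\varepsilon^{-2}\rho(\varepsilon y,\varepsilon z)^2$ is the minimum of $\int_0^1g_{\varepsilon\zeta}(\dot\zeta,\dot\zeta)\,ds$ over paths from $y$ to $z$. At $\varepsilon=0$ the minimizer is the straight segment, and it is nondegenerate. The minimum is thus smooth in $\varepsilon$, and its expansion is found by repeatedly inverting $g(0)\partial_s^2$ with Dirichlet conditions. Two facts follow.

1. The Taylor terms of $\rho^2$ of degree $m$ at $(0,0)$ are polynomials in $g(0)^{-1}$ and the $(m-2)$-jet of $g$.
2. Suppose we add to $g$ a symmetric tensor $b$ whose coefficients are homogeneous polynomials of degree $m-2\ge1$. This adds $\varepsilon^{m-2}\int b_\zeta(\dot\zeta,\dot\zeta)\,ds$ to the functional. So the terms of $\rho^2$ of degree less than $m$ are unchanged, and the term of degree $m$ increases by
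$$I_b(y,z)=\int_0^1b_{(1-s)y+sz}(z-y,z-y)\,ds.$$

Take $m=2k\ge4$ and $b=(\xi\cdot x)^{2k-2}(\eta\cdot dx)^2$. The part of $I_b$ of bidegree $(k,k)$ is
$$\frac1{2k-1}(\xi\cdot y)^{k-2}(\xi\cdot z)^{k-2}\big[(\eta\cdot y)(\xi\cdot z)-(\xi\cdot y)(\eta\cdot z)\big]^2.\tag{C.3}$$

Regard the block $|\mu|=|\nu|=k$ of $\Gamma$ as a bilinear form on the space $\mathcal H_k$ of homogeneous polynomials of degree $k$, by applying $U(\partial_y)V(\partial_z)$ for $U,V\in\mathcal H_k$. We have $U(\partial_y)(\xi\cdot y)^k=k!\,U(\xi)$. Differentiating this identity once and twice in $\xi$ along $\eta$ shows that (C.3) contributes a fixed nonzero multiple of
$$B_{\xi,\eta}(U,V)=\big[k(U\partial_\eta^2V+V\partial_\eta^2U)-2(k-1)\,\partial_\eta U\,\partial_\eta V\big](\xi).\tag{C.4}$$

**Lemma 12.** *For $d,k\ge2$, the span $\mathcal B$ of the forms $B_{\xi,\eta}$ contains a nondegenerate form on $\mathcal H_k$.*

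*Proof.* Let $k=2$ and $U(\xi)=\xi^TM\xi$ with $M$ symmetric. Then
$$\sum_{i,l}B_{e_i,e_l}(U,U)=8\big[(\operatorname{tr}M)^2-\operatorname{tr}M^2\big].$$
This form is negative definite on traceless matrices and positive on the identity, so it is nondegenerate.

Let $k\ge3$, and suppose that every member of $\mathcal B$ is degenerate. The members of maximal rank form a nonempty open set. Let $B$ be one of them. We use a standard observation on spaces of matrices of bounded rank [20]. For $B'\in\mathcal B$, the Schur complement of $B+\varepsilon B'$ on $\ker B$ is $\varepsilon B'|_{\ker B}+O(\varepsilon^2)$. It vanishes by maximality of the rank, so $B'$ vanishes on $\ker B\times\ker B$.

A nonzero $U\in\ker B$ therefore satisfies
$$kU\partial_\eta^2U=(k-1)(\partial_\eta U)^2\quad\text{for all }\eta.$$
Where $U\ne0$, this says that $|U|^{1/k}$ has zero Hessian. Hence $U=\pm L^k$ for a nonzero linear form $L$. Consequently, an open subset of $\mathcal B$ is covered by the subspaces
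$$\mathcal B_L=\{B\in\mathcal B:B(L^k,\cdot)=0\},\qquad[L]\in\mathbb{RP}^{d-1}.$$

We bound their codimension. Suppose $B(L^k,V)=0$ for all $B\in\mathcal B$. Taking $\eta\in\ker L$ in (C.4) gives $\partial_\eta^2V=0$ for all such $\eta$. So $V=L^{k-1}L'$ with $L'$ linear, and these $V$ form a space of dimension at most $d$. The map $B\mapsto B(L^k,\cdot)$ thus has rank at least
$$\dim\mathcal H_k-d\ge\binom{d+2}{3}-d\ge d.$$
The union of the $\mathcal B_L$ is then a semialgebraic set of dimension at most $(\dim\mathcal B-d)+(d-1)$. It cannot contain an open subset of $\mathcal B$, a contradiction. ∎

### C.2 Proof of Theorem 5

Let $J$ be the space of $(2r-2)$-jets of metrics at the origin. For $\iota\in J$, let $\Delta_k(\iota,a)$ be the determinant of the submatrix of $\Gamma$ with $|\mu|,|\nu|\le k$. By fact 1, it is rational in $\iota$ and polynomial in $a$.

We claim that, for every fixed $a$, the function $\Delta_r(\cdot,a)$ is not identically zero. First, $\Delta_1=\det g(0)\ne0$. Suppose $\Delta_{k-1}(\iota,a)\ne0$. By Lemma 12, there is a tensor $b$ of degree $2k-2$ whose contribution $B$ to the block $|\mu|=|\nu|=k$ is nondegenerate. By fact 2, adding $tb$ to $\iota$ adds $tB$ to that block and changes no other entry with $|\mu|,|\nu|\le k$. Here we use that the higher powers of $\rho^2$ in $\Phi(\rho^2)$ change only in degrees above $2k$. So $\Delta_k(\iota+tb,a)$ is a polynomial in $t$ with leading coefficient $\Delta_{k-1}(\iota,a)\det B\ne0$. The claim follows by induction.

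Now fix $r$ distinct points of $\mathcal Q$, with a chart at each, and consider the semialgebraic set
$$\mathcal Z=\{(a,\iota_1,\dots,\iota_r)\in\mathbb R^{r-1}\times J^r:\ \Delta_r(\iota_i,a)=0\text{ for all }i\}.$$
By the claim, its fiber over each $a$ has codimension at least $r$ in $J^r$. Hence $\dim\mathcal Z\le\dim J^r-1$, and the projection of $\mathcal Z$ to $J^r$ has nowhere dense closure.

The map sending a metric to its jets at the chosen points is continuous and open. The metrics whose jets avoid this closure therefore form an open dense set. For such a metric and any $a$, the matrix $\Gamma$ is nonsingular at one of the $r$ points. Eq. (C.2) gives (4.1).

Intersecting these sets over $r$ and using Theorem 4 proves the last assertion. ∎

## Appendix D: Special Metrics

### D.1 Proof of Theorem 6

*Lower bound.* In flat coordinates $\rho=|y-z|$, and $|y-z|^{2r}$ is a positive multiple of $\int_{|\xi|=1}(\xi\cdot(y-z))^{2r}d\xi$. The block $|\mu|=|\nu|=r$ of (C.1) is thus a positive multiple of
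$$c_r\int_{|\xi|=1}U(\xi)V(\xi)\,d\xi.$$
We have $c_r>0$, since otherwise the geodesics would be bounded nonconstant polynomial curves. The block is positive definite, and (C.2) gives $n\ge\dim\mathcal H_r=\binom{d+r-1}{r}$.

*Upper bound.* We use rational Hilbert identities, as in [11]. For $m\in\mathbb Z^{d-1}$ and odd $k$, the unit vectors
$$\frac{(4km,\ k^2-4|m|^2)}{k^2+4|m|^2}$$
have odd denominators. By stereographic projection they are dense in the sphere. The convex cone generated by their $2r$th powers therefore contains every interior form.

For small $\varepsilon>0$, Carathéodory's theorem expresses $|v|^{2r}-\varepsilon v_1^{2r}$ as a positive combination of at most $s_r$ such powers. Averaging over signed permutations of the coordinates gives
$$|v|^{2r}=\sum_{\xi\in\Xi}w_\xi(\xi\cdot v)^{2r},\qquad w_\xi>0.$$
Here $\Xi$ consists of at most $2^dd!(s_r+1)$ rational unit vectors with odd denominators. It contains the coordinate vectors and is invariant under signed permutations. Applying the Laplacian repeatedly shows that $\sum w_\xi(\xi\cdot v)^{2j}$ is a positive multiple of $|v|^{2j}$ for every $j\le r$.

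The group generated by $\Xi$ contains $\mathbb Z^d$ and all the vectors $2\xi_ie_l$. Since the denominators are odd, it equals $M^{-1}\mathbb Z^d$, where $M$ is their least common multiple. Hence
$$F(x)=C\big(\sqrt{w_\xi}\,e^{\sqrt{-1}\,M\xi\cdot x}\big)_{\xi\in\Xi}$$
is well defined and injective on $\mathbb T^d$. For a suitable $C>0$ it is isometric, and it satisfies Theorem 2(c). ∎

### D.2 Proof of Proposition 7

Since $r\ge n$, Eq. (A.2) determines $m_{ik}$ for $i\le n$ and $k\le n+1$. If $(m_{ik})_{i,k\le n}$ is singular, a null vector gives a linear relation among $\zeta',\dots,\zeta^{(n)}$ that holds along every unit speed geodesic. Otherwise these vectors form a basis of $\mathbb R^n$, and $\zeta^{(n+1)}$ has the same constant coordinates in this basis along every such geodesic.

In both cases, all the velocities $\zeta'$ solve one linear differential equation with constant coefficients, of order at most $n$. Their initial data have the same Gram matrix, at any initial time. So all geodesics are congruent to each other and to their own time shifts, and the embedding is helical. ∎

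Finally, we recall why $\mathcal Q$ is then Blaschke. The function $\sigma(t)=\frac12\frac{d}{dt}|\zeta(t)-\zeta(0)|^2$ is analytic and independent of $\zeta$. For unit $v$, the identity $\mathcal P_x(\exp_x(tv)-x)=\sigma(t)v$ holds for small $t$ by (A.1), and for all $t$ by analyticity. When $\sigma(t)\ne0$, the map $v\mapsto\exp_x(tv)$ is therefore an injective immersion of the unit sphere, so $t$ is not a cut distance. The cut distance is continuous on the connected unit tangent bundle and takes values in the discrete zero set of $\sigma$. It is thus constant.
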